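# Sparsity Forces Rank Inflation in High-Confidence Convex Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex penalties are used in multi-task learning to obtain a parameter matrix that is both sparse and low-rank. We ask how nearly any convex penalty can deliver the two structures together. We study Gaussian regression with square loss and $n$ samples per task, in the worst case over matrices of rank at most $r$ supported on a known pattern. For a suitable pattern, with probability at least $K^{-C}$, the estimate has error above $K/\sqrt n$, leaves the pattern, or has rank at least $r(r+1)/2$. Here $K\ge2$ is arbitrary and $C$ does not depend on $K$ or $n$. Either structure alone can be obtained with Gaussian tails. Allowing extra nonzero entries does not remove the obstruction. For suitable nested patterns with $q$ entries and $k\ge2$ levels, where $k$ is a power of two dividing $r$, a budget of $cq^{k/(k-1)}$ nonzeros still forces rank $r(1+\frac12\log_2k)$ in the same sense. This is optimal within a factor of two, since a sum of block trace norms achieves rank $r(1+\log_2k)$ with at most $q$ nonzeros.

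## 1 Introduction

In multi-task learning (MTL), the weight vectors of several tasks form the columns of one matrix. Low rank says that the tasks depend on a few common factors, and sparsity says that each task uses few features. Mei, Cao and Sun [9] seek both properties by penalizing the sum of the $\ell_1$-norm and the trace norm, a penalty also studied in [12]. Their Theorem 1 states an error bound for all matrices of rank at most $r$ with at most $q$ nonzero entries. In fixed dimensions, the stated error is $O(n^{-1/4})$ and the failure probability is $O(e^{-c\sqrt n})$.

That theorem does not say that the *estimate* is sparse or low-rank, although an interpretable estimate is the purpose of the model. The experiments in [9] suggest a trade-off: the estimate is denser than the lasso solution and has larger singular values than the trace norm solution. One might hope to add a structural conclusion to the theorem in two ways:

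- Change the penalty. Group and hierarchical norms are proposed in [9], and many other convex functions are available.
- Relax the goal. An estimate of rank $10r$ with $10q$ nonzeros would often be good enough.

We show that these two changes together are not enough, whichever constant replaces 10. Our results concern worst-case guarantees for least squares with a convex penalty. They apply when error $K/\sqrt n$ is required with failure probability below $K^{-C}$, for a constant $C$ depending on the dimensions. In this setting we prove the following:

- For some support patterns, an estimator that makes no false selections must allow rank $r(r+1)/2$.
- For some nested patterns with $k$ levels, where $k$ is a power of two dividing $r$, the estimator must allow rank $r(1+\frac12\log_2k)$, even if it may use polynomially more than $q$ nonzeros. For $k=r$ this is of order $r\log r$.
- For every known nested pattern with $k$ levels, an explicit convex penalty achieves rank $r(1+\log_2k)$ without leaving the pattern.

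The lower bounds also cover a data-driven choice among a fixed number of penalties, such as cross-validation over a fixed grid.

## 2 Notations and Preliminaries

For a matrix $W$, we write $\|W\|_F$ for the Frobenius norm, $\|W\|_*$ for the trace norm, $\|W\|_\infty$ for the largest absolute entry and $\|W\|_0$ for the number of nonzero entries. We put $[k]=\{1,\dots,k\}$. The unit sphere in $\mathbb R^{d+1}$ is $\mathbb S^d$.

There are $T$ tasks, $p$ features and $n\ge p$ samples per task. We use the model of [9] with identity covariance and unit noise:
$$y_t=X_t^\top w_t^*+b_t,\qquad t\in[T].$$
All entries of $X_t\in\mathbb R^{p\times n}$ and $b_t\in\mathbb R^n$ are independent standard Gaussians. The parameter is $W^*=[w_1^*,\dots,w_T^*]$.

Let $H$ be the operator on $\mathbb R^{p\times T}$ that multiplies column $t$ by $X_tX_t^\top/n$. It is almost surely positive definite. If $Y$ is the least squares estimate, then
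$$\mathcal L(W)=\frac1{2n}\sum_t\|y_t-X_t^\top w_t\|_2^2=\frac12\langle W-Y,H(W-Y)\rangle+\text{const}.\tag{1}$$
Given the design, $\sqrt n(Y-W^*)$ has distribution $\mathcal N(0,H^{-1})$.

A *pattern* is a set $P\subseteq[p]\times[T]$. We write $\Theta(P,r)$ for the matrices of rank at most $r$ that vanish outside $P$. A pattern is *nested with $k$ levels* if there are $\alpha_i,\beta_t\in[k]$ such that
$$P=\{(i,t):\alpha_i\le\beta_t\}.$$
Thus each task may use the features up to its own level. A *rectangle* is a product of a set of rows and a set of columns, and $W_Q$ is the submatrix on the rectangle $Q$.

## 3 Problem Formulation

An *$m$-convex estimator* solves the $m$ problems
$$\min_W\ \mathcal L(W)+\Omega_\nu(W),\qquad\nu\in[m],\tag{2}$$
and returns one of their solutions as $\hat W$. Each $\Omega_\nu$ is a proper closed convex function with values in $\mathbb R\cup\{+\infty\}$. It may depend on $n$, $P$, $r$, the target accuracy and, measurably, the design. It may not depend on the responses. The final choice may be any measurable function of all the data.

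The model of [9] and its group and hierarchical variants are $1$-convex for fixed tuning parameters. Our first result treats estimates that respect a pattern.

**Theorem 1.** *Let $r\ge2$, $m\ge1$, $R=r(r+1)/2$ and $p=T=R(mR^2+1)$. There are a pattern $P$ and a constant $C$ with the following property. For every $n\ge p$, every $K\ge2$ and every $m$-convex estimator, there is $W^*\in\Theta(P,r)$ with $\|W^*\|_\infty\le K^C/\sqrt n$ such that, with probability at least $K^{-C}$,*
$$\|\hat W-W^*\|_F>\frac K{\sqrt n}\quad\text{or}\quad\operatorname{supp}\hat W\not\subseteq P\quad\text{or}\quad\operatorname{rank}\hat W\ge\frac{r(r+1)}2.$$

The second result only counts the nonzero entries, which may be placed anywhere.

**Theorem 2.** *Let $k\ge2$ be a power of two, let $r$ be a positive multiple of $k$, and let $m\ge1$. There are $c=c(r,k,m)>0$ and nested patterns $P$ with $k$ levels and arbitrarily large size $q=|P|$, each with its own dimensions $p,T$ and constant $C$, with the following property. For every $n\ge p$, every $K\ge2$ and every $m$-convex estimator, there is $W^*\in\Theta(P,r)$ with $\|W^*\|_\infty\le K^C/\sqrt n$ such that, with probability at least $K^{-C}$,*
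$$\|\hat W-W^*\|_F>\frac K{\sqrt n}\quad\text{or}\quad\|\hat W\|_0>cq^{k/(k-1)}\quad\text{or}\quad\operatorname{rank}\hat W\ge r\Big(1+\frac12\log_2k\Big).$$

In either theorem, call the estimate *structured* if neither the second nor the third event occurs.

**Corollary 1.** *Fix the setting of either theorem and constants $A,a>0$. No sequence of $m$-convex estimators has either of the following guarantees for all large $n$.*

*(a) For every $W^*\in\Theta(P,r)$ with $\|W^*\|_\infty\le1$, the estimate is structured and has error at most $A\sqrt{\log n/n}$ with probability at least $1-n^{-a}$.*

*(b) Uniformly over $W^*\in\Theta(P,r)$, the estimate is structured and has error at most $n^A$, with a failure probability that decays faster than every power of $n$.*

*Proof.* Take $K=A\sqrt{\log n}$ for (a) and $K=n^{A+1/2}$ for (b). □

Given any constant $D$, take $k=r$ large and then $q$ large in Theorem 2. Every estimate of rank at most $Dr$ with at most $Dq$ nonzeros is then structured. By part (b), these two conclusions cannot be added to the guarantee in Theorem 1 of [9]. This holds for every convex penalty, even if the error bound is weakened from $n^{-1/4}$ to $n^{100}$.

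The next result shows what convex penalties can achieve.

**Theorem 3.** *Let $\mathcal Q$ be a partition of a pattern $P$ into rectangles. For $n\ge p$ and $K\ge2$, put $\lambda=K/(2\sqrt{pTn})$. Let*
$$\Omega(W)=\lambda\sum_{Q\in\mathcal Q}\|W_Q\|_*$$
*if $W$ vanishes outside $P$, and let $\Omega(W)=+\infty$ otherwise. There is $C=C(p,T)$ such that, for every $W^*$ supported on $P$, with probability at least $1-Ce^{-\min(K^2,n)/C}$,*
$$\|\hat W-W^*\|_F\le K/\sqrt n\quad\text{and}\quad\operatorname{rank}\hat W_Q\le\operatorname{rank}W^*_Q\ \text{ for all }Q\in\mathcal Q.$$
*If $P$ is nested with $k$ levels, then $\mathcal Q$ can be chosen, depending only on $P$, so that on this event*
$$\operatorname{rank}\hat W\le(1+\log_2k)\operatorname{rank}W^*.$$

Thus the rank in Theorem 2 is optimal within a factor of two for these patterns.

Theorem 3 also recovers two familiar facts when $P=[p]\times[T]$. A single rectangle gives the trace norm, which does not overestimate the rank. The partition into single entries gives the lasso, which makes no false selections.

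Finally, a nearest point of $\Theta(P,r)$ to $Y$ has both structures and error at most $2\|Y-W^*\|_F$. The lower bounds are therefore a cost of convex penalization, and do not apply to all estimators.

## 4 Hard Instances

We first construct matrices of rank $r$ that are close to invertible triangular matrices of much larger size. We then place them in a family where the small entries responsible for the low rank cannot be chosen continuously. The proofs are in the appendix.

### 4.1 Seed Matrices

Partition $[R]$ into $r$ *classes*, each with a linear order, and let $a(i)$ be the class of $i$. Put
$$Z=\{(i,j):a(i)=a(j)\text{ and }j\text{ precedes }i\}.$$
An *$\eta$-seed* is an $R\times R$ matrix $S$ such that:

- $\operatorname{rank}S\le r$;
- $S_{ii}=1$ for all $i$, and $S_{ij}=0$ for $(i,j)\in Z$;
- $|S_{ij}|\le\eta$ whenever $a(i)\ne a(j)$.

Let $S^\circ$ be obtained from $S$ by erasing the entries between different classes. It is a direct sum of triangular matrices with unit diagonal, so it has rank $R$.

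**Lemma 1.** *For $R=r(r+1)/2$, there are a partition into $r$ ordered classes and a constant $C_0$ such that, for every $\eta\in(0,\frac12]$, an $\eta$-seed exists with $\|S\|_\infty\le\eta^{-C_0}$.*

**Lemma 2.** *Let $k=2^\ell$ divide $r$. The conclusion of Lemma 1 holds for $R=r(1+\ell/2)$ with the following additional property. There are intervals $[\alpha_i,\beta_i]\subseteq[1,k]$ with integer endpoints, independent of $\eta$, such that $S_{ij}=0$ whenever $\alpha_i>\beta_j$, and $\alpha_i>\beta_j$ for all $(i,j)\in Z$. At least one interval is a single point.*

### 4.2 Hiding the Signs

Put $d=mR^2$ and $\kappa=dr+1$. Fix positive integer multiplicities $\mu_i,\mu'_j$ for $i,j\in[R]$. Index the features and the tasks, respectively, by
$$(i,x,e),\quad x\in[d+1],\ e\in[\mu_i],\qquad\text{and}\qquad(j,y,e'),\quad y\in[d+1],\ e'\in[\mu'_j].$$
This determines $p$ and $T$. A *group* consists of the rows with a given $(i,x)$, or the columns with a given $(j,y)$.

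Given $K\ge2$, take a seed from Lemma 1 or 2 with $\eta=1/(6K\sqrt{pT})$. For $u=(u_1,\dots,u_r)\in(\mathbb S^d)^r$, define
$$W(u)_{(i,x,e),(j,y,e')}=3K\,S_{ij}\,u_{a(i)}(x)\,u_{a(j)}(y).\tag{3}$$
Define $V(u)$ by the same formula with $S^\circ$ in place of $S$. Then
$$\operatorname{rank}W(u)\le r,\qquad\|W(u)-V(u)\|_F\le\tfrac12.\tag{4}$$
The matrix $V(u)$ is unchanged when any $u_a$ is replaced by $-u_a$. The small entries of $W(u)$, in contrast, depend on the relative signs.

Call a $p\times T$ matrix *clean* if one can delete less than a fraction $1/\kappa$ of each group so that all remaining entries with $(i,j)\in Z$ vanish. Put
$$\Lambda=3K\|S\|_\infty+K+2,\qquad\rho=\frac1{4\,R!\,\Lambda^R}.$$

**Lemma 3.** *Let $\Phi_1,\dots,\Phi_m:\mathbb R^{p\times T}\to\mathbb R^{p\times T}$ be $2$-Lipschitz in the Frobenius norm. There is $u\in(\mathbb S^d)^r$ such that the following holds for every $\nu$ and every $Y'$ with $\|Y'-V(u)\|_F\le\rho$. If $M=\Phi_\nu(Y')$ is clean and $\|M-V(u)\|_F\le K+1$, then $\operatorname{rank}M\ge R$.*

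The proof compresses the output to an $R\times R$ matrix using the vectors $u_a$. A theorem of Borsuk–Ulam type gives a point where all compressed entries between different classes vanish. The remaining triangular blocks then contribute their full ranks.

Solutions of (2) are Lipschitz functions of $Y$, so Lemma 3 has a statistical consequence.

**Lemma 4.** *Fix $m$, one of the two seed families and the multiplicities. There is $C$ such that, for every $n\ge p$, $K\ge2$ and $m$-convex estimator, some $W^*=W(u)/\sqrt n$ satisfies $\|W^*\|_\infty\le K^C/\sqrt n$ and*
$$\Pr\Big(\|\hat W-W^*\|_F>K/\sqrt n,\ \text{ or }\hat W\text{ is not clean, or }\operatorname{rank}\hat W\ge R\Big)\ge K^{-C}.$$

Theorem 1 uses multiplicities equal to one. For Theorem 2, we choose them so that every sufficiently sparse matrix of rank below $R$ is clean.

## 5 Related Work

Two lines of work are closest to ours. The first concerns the limits of combining norms. Oymak et al. [11] show that a combination of norms needs essentially as many measurements as the best individual norm in the sparse and low-rank recovery problems they study. Kliesch, Szarek and Jung [7] extend this analysis. Drusvyatskiy, Vavasis and Wolkowicz [3] relate rank and sparsity at extreme points of the unit ball of the combined norm. These results concern specified norms. Ours concern the rank of the output of an arbitrary convex penalty, at arbitrarily large sample sizes.

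The second concerns exact model selection. Irrepresentable conditions govern this question for the lasso [16], the trace norm [1] and broader classes of regularizers [8, 15]. In particular, Vaiter, Peyré and Fadili [15] give a nearly necessary and sufficient condition for partly smooth penalties. Our results differ in two respects:

- Those conditions test a given penalty at a given parameter. Our hard family contains a bad parameter for every convex penalty.
- Failure of exact selection may mean one extra entry or singular value. We force an excess that grows beyond every constant factor as $r$ increases.

Several ingredients have earlier sources. The topological lemma below is a standard case of the theory of Fadell and Husseini [4]. Topological obstructions to continuous choices were used for algorithms by Smale [13] and for approximation by DeVore, Howard and Micchelli [2]. The metric geometry of linear sections of low-rank varieties is studied in [6]. Cancellation between components of very different scales appears in the low-rank plus sparse examples of [14]. Theorem 3 is a routine benchmark that combines a hierarchical partition as in [5] with block trace norms as in [10].

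## 6 Discussions

The smallest seed shows the mechanism. For $r=2$ and $R=3$, take
$$S=\begin{pmatrix}1&\eta&0\\0&1&\eta^{-2}\\-\eta&0&1\end{pmatrix},$$
with classes $\{1\}$ and $\{2,3\}$. Its determinant is zero. Erasing the entries $\pm\eta$ raises the rank to three. Rank two can then be restored by a small entry in position $(3,2)$, but this violates the pattern. It can also be restored by putting the two erased entries back, with either overall sign. Construction (3) prevents a continuous choice of that sign.

Theorem 1 is nearly sharp for its own pattern. That pattern consists of $r$ nested diagonal blocks, each with at most $r$ levels, and $r$ rectangles covering the entries between classes. Partitioning each nested block as in Theorem 3 gives rank at most $r^2(2+\log_2r)$.

The lower bounds have limitations. The hard matrices have entries of widely different sizes, and $C$ is large. We do not exclude guarantees for well-conditioned subclasses, or guarantees whose failure probability tends to zero slowly. If $\|W^*\|_\infty\le1$ is assumed, the theorems apply only to error levels up to $n^{-1/2+1/(2C)}$. Corollary 1(b) uses the absence of a magnitude restriction, as in [9].

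## 7 Conclusion and Future Work

Under uniform high-confidence guarantees, convex penalization cannot preserve both rank and sparsity up to universal constant factors. For known nested patterns with $k$ levels, where $k\ge2$ is a power of two dividing $r$, the worst-case rank inflation is of order $\log k$. For general patterns that must be respected, the required rank can be quadratic in $r$. We leave open whether some function of $r$ alone bounds the required rank for every pattern.

## 8 Appendix

### 8.1 Proof of Theorem 1

*Proof of Lemma 1.* Class $a\in[r]$ has $a$ elements. Put $L_a=(r/\eta)^{(2r+2)^a}$, and define
$$x_a=(L_a^{-i})_{i=1}^a,\qquad y_a=(L_a^{j})_{j=1}^a.$$
Let $N_a$ be the strictly lower triangular part of $x_ay_a^\top$. Its entries are at most $1/L_a$, and its last column is zero. Hence $N_a=N_a'J_a^\top$, where $N_a'$ and $J_a$ consist of the first $a-1$ columns of $N_a$ and of the $a\times a$ identity matrix.

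Define $a\times r$ matrices, padded with $r-a$ zero columns, by
$$F_a=\big[-L_a^{1/2}N_a',\ x_a,\ 0\big],\qquad G_a=\big[L_a^{-1/2}J_a,\ y_a,\ 0\big].$$
Let block $(a,b)$ of $S$ be $F_aG_b^\top$. Then $\operatorname{rank}S\le r$. Block $(a,a)$ equals $x_ay_a^\top-N_a$, which is upper triangular with unit diagonal.

Suppose $a<b$. Only the first $a$ columns contribute to $F_aG_b^\top$ and $F_bG_a^\top$. In these columns, the entries of $F_a,G_a$ are at most $L_a^r$ in absolute value, and those of $F_b,G_b$ are at most $L_b^{-1/2}\le L_a^{-r-1}$. The entries of both products are therefore at most $r/L_a\le\eta$ in absolute value.

Finally, $\|S\|_\infty\le L_r^r\le\eta^{-C_0}$ for some $C_0=C_0(r)$, since $\eta\le\frac12$. □

We need the following known fact [4], and include its short proof.

**Lemma 5.** *Let $f_1,\dots,f_s:(\mathbb S^d)^r\to\mathbb R$ be continuous, with $s\le d$. Suppose that for each function $f$ in the list there are $a\ne b$ such that*
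$$f(\sigma_1u_1,\dots,\sigma_ru_r)=\sigma_a\sigma_bf(u)\qquad\text{for all }u\text{ and all }\sigma\in\{\pm1\}^r.$$
*Then the functions have a common zero.*

*Proof.* The mod 2 cohomology ring of $(\mathbb{RP}^d)^r$ is
$$\mathbb F_2[w_1,\dots,w_r]/(w_1^{d+1},\dots,w_r^{d+1}).$$
Each function defines a section of a real line bundle with first Stiefel–Whitney class $w_a+w_b$. If there were no common zero, the direct sum of these bundles would have a nowhere vanishing section, so its top Stiefel–Whitney class would vanish. That class is a product of $s$ nonzero linear forms. It is nonzero in the polynomial ring, and there are no relations in degree $s\le d$. This is a contradiction. □

*Proof of Lemma 3.* Regard $V$ as a continuous function on $\mathcal B=(\mathbb{RP}^d)^r$, and suppose that the lemma is false. For every $z\in\mathcal B$ there are then an index $\nu$ and a clean matrix $M$ of rank below $R$ such that
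$$\|M-V(z)\|_F<K+2,\qquad\|M-\Phi_\nu(V(z))\|_F<3\rho.\tag{5}$$
For this fixed pair $(\nu,M)$, both inequalities hold on a neighborhood of $z$.

The space $\mathcal B$ is a compact manifold of dimension $dr$. The resulting cover therefore has a finite open refinement $(O_h)$ in which each point lies in at most $\kappa=dr+1$ sets. Attach to $O_h$ a pair $(\nu_h,M_h)$ as above that satisfies (5) throughout $O_h$. Let $D_h$ be a set of deleted rows and columns witnessing that $M_h$ is clean. Let $(\psi_h)$ be a continuous partition of unity subordinate to the cover.

*Continuous weights.* Give each row or column $\xi$ the weight
$$\prod_{h:\ \xi\in D_h}\max\{0,\,1-\kappa\psi_h(z)\}.$$
At any $z$, at most $\kappa$ of the $\psi_h$ are nonzero, and each $D_h$ contains less than a fraction $1/\kappa$ of each group. Every group thus has a member of weight one. Normalize the weights to sum to one within each group, and call the resulting continuous functions $\omega_\xi(z)$.

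*Compression.* Let $u\in(\mathbb S^d)^r$ lie over $z$. Define $\varphi_i(u)\in\mathbb R^p$ to have entry $u_{a(i)}(x)\,\omega_{(i,x,e)}(z)$ in row $(i,x,e)$, and zero in rows whose first index is not $i$. Define $\chi_j(u)\in\mathbb R^T$ in the same way for columns. These vectors have Euclidean norm at most one.

For a $p\times T$ matrix $M$, let $\mathcal C_u(M)$ be the $R\times R$ matrix with entries $\varphi_i(u)^\top M\chi_j(u)$. Then
$$\operatorname{rank}\mathcal C_u(M)\le\operatorname{rank}M,\qquad\|\mathcal C_u(M)\|_\infty\le\|M\|_F,\qquad\mathcal C_u(V(u))=3KS^\circ.\tag{6}$$

*A common zero.* For $\nu\in[m]$ and $a(i)\ne a(j)$, put
$$f_{\nu ij}(u)=\mathcal C_u\big(\Phi_\nu(V(u))\big)_{ij}.$$
Sign changes leave $V$ and the weights unchanged, so they multiply $f_{\nu ij}$ by $\sigma_{a(i)}\sigma_{a(j)}$. There are at most $mR^2=d$ such functions. By Lemma 5 they have a common zero $u$.

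Let $z$ be the image of this $u$. Choose $h$ with $\psi_h(z)\ge1/\kappa$, and put $A=\mathcal C_u(M_h)$. Every member of $D_h$ has weight zero at $z$, so $A$ vanishes on $Z$. Since $z\in O_h$, (5) and (6) give
$$A_{ii}\ge3K-(K+2)\ge1,\qquad\|A\|_\infty\le\Lambda,\qquad|A_{ij}|<3\rho\ \text{ if }a(i)\ne a(j).$$

In the expansion of $\det A$, the identity permutation contributes at least one. Any other permutation that preserves the classes uses a position in $Z$ and contributes zero. Every remaining permutation uses an entry between different classes. Hence
$$\det A\ge1-3\rho\,R!\,\Lambda^{R-1}>0.$$
By (6), $\operatorname{rank}M_h\ge R$, a contradiction. □

*Proof of Lemma 4.* All constants here are independent of $n$, $K$ and the estimator. Since $K\ge2$, constant factors can be absorbed into powers of $K$.

The seed bounds give $\Lambda\le K^{C_1}$ and $\rho\ge K^{-C_2}$. By (3), the Lipschitz constant of $V$ is also at most a fixed power of $K$. There is therefore a set $\mathcal U\subset(\mathbb S^d)^r$ of size at most $K^{C_3}$ such that each $u$ has some $u'\in\mathcal U$ with $\|V(u)-V(u')\|_F\le\frac12$. By (4),
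$$\|V(u)-W(u')\|_F\le1.\tag{7}$$

Let $\mathcal E$ be the event that all eigenvalues of $H$ lie in $[\frac12,2]$. Its probability is positive for every $n\ge p$ and tends to one. Hence $\Pr(\mathcal E)\ge c_1>0$ for all $n\ge p$.

Fix a design in $\mathcal E$. By (1), the solution of each problem in (2) is a proximal map of $Y$ for the inner product defined by $H$. This map is nonexpansive in the corresponding norm, and so is $2$-Lipschitz in the Frobenius norm. We may thus write $\sqrt n$ times the $\nu$-th solution as $\Phi_\nu(\sqrt nY)$, where $\Phi_\nu$ is $2$-Lipschitz.

Take $u$ from Lemma 3 and $u'$ from (7), and let $W^*=W(u')/\sqrt n$. Given the design, $\sqrt nY$ is Gaussian with mean $W(u')$ and covariance eigenvalues in $[\frac12,2]$. The ball of radius $\rho$ around $V(u)$ lies within distance two of this mean. Its probability is therefore at least $c_2\rho^{pT}$.

Suppose that $\sqrt nY$ lies in this ball, that $\hat W$ is clean and that $\|\hat W-W^*\|_F\le K/\sqrt n$. Then (7) gives $\|\sqrt n\hat W-V(u)\|_F\le K+1$. Lemma 3 yields $\operatorname{rank}\hat W\ge R$, whichever solution was selected. So the event in Lemma 4, which we call failure, occurs throughout the ball.

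We have shown that, for every design in $\mathcal E$,
$$\sum_{u'\in\mathcal U}\Pr\nolimits_{W(u')/\sqrt n}(\text{failure}\mid\text{design})\ge c_2\rho^{pT}.$$
Take expectations over the design. Some fixed $u'\in\mathcal U$ then has failure probability at least $c_1c_2\rho^{pT}/|\mathcal U|\ge K^{-C}$. Also $\|W(u')\|_\infty\le\Lambda\le K^C$ for large enough $C$. □

*Proof of Theorem 1.* Use the seeds of Lemma 1 with all multiplicities equal to one, so that $p=T=R(d+1)$. Let $P$ consist of the positions with $(i,j)\notin Z$. Every $W(u)$ lies in $\Theta(P,r)$, and every matrix supported on $P$ is clean. Lemma 4 gives the theorem. □

### 8.2 Proof of Theorem 2

*Proof of Lemma 2.* Put $s=r/k$ and $B=r/\eta$. Define $\gamma_0=1$ and $\gamma_h=(\gamma_{h-1}+1)^2$.

We build the seed in stages $g=0,\dots,\ell$. At stage $g$ there are $s2^g$ classes and a matrix $S=\sum_ax_ay_a^\top$ with one term for each class. We maintain three properties:

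1. Each index $i$ has an interval $[\alpha_i,\beta_i]\subseteq[1,2^g]$, and the intervals in a class are pairwise disjoint.
2. $S$ has unit diagonal, and $S_{ij}=0$ whenever $\alpha_i>\beta_j$.
3. For each $a$ there is $M_a\ge1$ such that all entries of $x_a,y_a$ are at most $M_a$ in absolute value, and those outside class $a$ are at most $(BM_a)^{-\gamma_{\ell-g}}$.

At stage zero, take the $s\times s$ identity matrix, with singleton classes and all intervals equal to $[1,1]$. Let $x_a=y_a=\delta_a$, the $a$-th coordinate vector, and let $M_a=1$.

To pass from stage $g$ to $g+1$, take a left and a right copy of the index set, together with one new index for each old class. The two copies of an old class form one class. Each new index forms a singleton class. Left indices keep their intervals, right intervals are shifted by $2^g$, and new indices receive $[1,2^{g+1}]$. Property 1 is preserved.

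Put $\gamma=\gamma_{\ell-g-1}$ and $L_a=M_aB^\gamma$. In the block order (left, right, new), replace term $a$ by the two terms with factors
$$\begin{aligned}x_a^+&=(L_ax_a,\ x_a/L_a,\ 0),&\qquad y_a^+&=(y_a/L_a,\ L_ay_a,\ 0),\\x_a^-&=(0,\ -x_a/L_a,\ \delta_a),&y_a^-&=(y_a/L_a,\ 0,\ \delta_a).\end{aligned}$$
The first term belongs to the doubled class and the second to the new singleton. Their contributions to the (right, left) block cancel. The new matrix therefore has the form
$$\begin{pmatrix}S&*&0\\0&S&*\\ *&0&I\end{pmatrix}.$$
The inequality $\alpha_i>\beta_j$ can hold only within the two copies of $S$ or in the (right, left) block. This proves property 2.

For the second term, property 3 holds with bound one, since its entries outside the singleton are at most $M_a/L_a=B^{-\gamma}$. For the first term, take the bound $L_aM_a$. Its entries outside the class are at most
$$L_a(BM_a)^{-(\gamma+1)^2}\le(BL_aM_a)^{-\gamma}.$$
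Indeed, $L_a\le(BM_a)^\gamma$, so $L_a^{\gamma+1}(BM_a)^\gamma\le(BM_a)^{\gamma^2+2\gamma}$. This completes the induction.

The sizes satisfy $R_0=s$ and $R_{g+1}=2R_g+s2^g$, so $R_\ell=r(1+\ell/2)$. The final matrix is a sum of $r$ rank-one terms. Order each class by its intervals. Then $\alpha_i>\beta_j$ on $Z$, so $S$ vanishes on $Z$.

If $i$ and $j$ lie in different classes, then for each $a$ at least one of them lies outside class $a$. Property 3 gives
$$|S_{ij}|\le\sum_aM_a(BM_a)^{-1}=r/B=\eta.$$
Each $M_a$ is at most a fixed power of $B$, which gives the bound on $\|S\|_\infty$. The copies of the original indices have one-point intervals. □

The next lemma is a standard observation about sparse matrices of small rank.

**Lemma 6.** *Let $\theta>0$. Suppose that an $a\times b$ matrix has rank at most $R$ and at most $\theta^2ab/R$ nonzero entries. It becomes zero after deleting at most $\theta a$ rows and $\theta b$ columns.*

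*Proof.* Delete the rows with more than $\theta b/R$ nonzeros. There are at most $\theta a$ of them. The remaining rows are spanned by at most $R$ of their own number, so their supports lie in a common set of at most $\theta b$ columns. Delete these columns. □

*Proof of Theorem 2.* Use the seeds of Lemma 2, so that $R=r(1+\frac12\log_2k)$. For a positive integer $N$, choose
$$\mu_i=N^{\alpha_i-1},\qquad\mu'_j=N^{k-\beta_j}.$$
Give feature $(i,x,e)$ level $\alpha_i$ and task $(j,y,e')$ level $\beta_j$. Let $P$ be the resulting nested pattern. By Lemma 2 and (4), every $W(u)$ lies in $\Theta(P,r)$.

There are $G=R(d+1)$ row groups and $G$ column groups. A row group and a column group span a rectangle with $N^{k-1+\alpha_i-\beta_j}$ entries. This number is at most $N^{k-1}$ inside $P$ and at least $N^k$ outside $P$. Since some interval is a single point,
$$N^{k-1}\le q\le G^2N^{k-1}.$$
In particular, $q$ can be made arbitrarily large.

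Put $\theta=1/(2G\kappa)$ and $c=\theta^2/(RG^4)$. Neither depends on $N$. Suppose that $M$ has rank below $R$ and $\|M\|_0\le cq^{k/(k-1)}$. Since $k/(k-1)\le2$,
$$\|M\|_0\le cG^4N^k=\theta^2N^k/R.$$
Apply Lemma 6 to each rectangle spanned by two groups with $(i,j)\in Z$. These rectangles lie outside $P$, so each has at least $N^k$ entries. Every group takes part in at most $G$ of them. In total, we delete at most a fraction $G\theta<1/\kappa$ of each group. Hence $M$ is clean.

Thus a matrix that is not clean has rank at least $R$ or more than $cq^{k/(k-1)}$ nonzero entries. Lemma 4 gives the theorem. □

### 8.3 Proof of Theorem 3

*Proof.* Put $D=pT$ and $\Delta=\hat W-W^*$. Let $\Xi$ have columns $X_tb_t/n$. Consider the event
$$\|H-I\|_{\mathrm{op}}\le\frac1{4\sqrt D},\qquad\|\Xi\|_F\le\frac\lambda2.\tag{8}$$
By Bernstein's inequality applied to the entries of $H$, the first condition fails with probability at most $Ce^{-n/C}$. Given a design satisfying it, $\sqrt n\,\Xi$ has distribution $\mathcal N(0,H)$, so the second fails with probability at most $Ce^{-K^2/C}$. We work on the event (8).

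Since $\nabla\mathcal L(\hat W)=H\Delta-\Xi$, the optimality condition reads
$$\hat W=\operatorname{prox}_\Omega(W^*+E),\qquad E=\Xi+(I-H)\Delta,$$
where the proximal map is Euclidean. This map erases the entries outside $P$ and soft-thresholds the singular values of each rectangle at $\lambda$. There are at most $D$ singular values in total, so
$$\|\Delta\|_F\le\|E\|_F+\lambda\sqrt D.$$
Together with (8), this gives $\|E\|_F\le\frac34\lambda+\frac14\|E\|_F$. Hence $\|E\|_F\le\lambda$ and
$$\|\Delta\|_F\le2\lambda\sqrt D=K/\sqrt n.$$
By Weyl's inequality, at most $\operatorname{rank}W_Q^*$ singular values of $W_Q^*+E_Q$ exceed $\lambda$. Therefore $\operatorname{rank}\hat W_Q\le\operatorname{rank}W_Q^*$.

Now let $P$ be nested. For a nonempty integer interval $J=[a,b]$, put $v=\lfloor(a+b)/2\rfloor$ and
$$Q_J=\{(i,t):a\le\alpha_i\le v\le\beta_t\le b\}.$$
Start with $J=[1,k]$ and recurse on $[a,v-1]$ and $[v+1,b]$. An interval $[\alpha_i,\beta_t]\subseteq J$ either contains $v$ or lies in one of these two parts. The rectangles $Q_J$ therefore partition $P$. The recursion has at most $1+\log_2k$ depths.

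At one depth, the intervals $J$ are disjoint. Let $W_J^*$ be the submatrix whose row and column levels both lie in $J$. These are the diagonal blocks of a block triangular submatrix of $W^*$, so their ranks sum to at most $\operatorname{rank}W^*$. Each $W^*_{Q_J}$ is a submatrix of $W_J^*$. Summing over the depths gives
$$\operatorname{rank}\hat W\le\sum_J\operatorname{rank}\hat W_{Q_J}\le\sum_J\operatorname{rank}W^*_{Q_J}\le(1+\log_2k)\operatorname{rank}W^*.\qquad\square$$
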